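# Where the Grünwald–Letnikov estimator of a fractional derivative converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\alpha>0$ be a non-integer and let $F$ be a bounded Borel function that is continuous almost everywhere. We prove that, at almost every point, the Grünwald–Letnikov quotients of order $\alpha$ either converge or are unbounded. Up to a null set, they converge exactly where the Taylor remainder of $F$ is $O(|t|^\alpha)$ and is square integrable against $|t|^{-1-2\alpha}dt$. This is the fractional counterpart of the Marcinkiewicz–Zygmund theorem. For an arbitrary distribution function, we then identify, up to a null set, the points where the fractional difference estimator is consistent. When $\alpha>1$ we assume that the smoothing parameters satisfy $\delta_n\downarrow0$, $n\delta_n^{2\alpha-1}\to\infty$ and $\delta_n-\delta_{n+1}=O(\delta_n^{2\alpha-1})$. An example shows that the last condition cannot be omitted.

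## 1 Introduction

A derivative of higher order can be defined through a difference quotient or through a Taylor expansion. At a single point the first definition is weaker. In 1936 Marcinkiewicz and Zygmund [10] proved that the two agree almost everywhere, even when the quotients are only assumed to be bounded. Ash [2] extended this to general finite systems of knots; see [7] for recent work. The quotient of non-integer order, introduced by Grünwald in 1867 and Letnikov in 1868, has infinitely many knots, and these theorems do not cover it.

The theory of the fractional quotient has mainly concerned convergence in norm and smooth functions. Convergence in $L^p$ is characterized in [5] and [12, §20], and error bounds under smoothness assumptions are given in [1, 3]. The closest pointwise result is due to Stein and Zygmund [15], who differentiate a fractional integral. They assume a Hölder condition at each point of a set and characterize almost everywhere differentiability there by a square integral. We know of no pointwise converse for the Grünwald–Letnikov quotient.

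In statistics, Maltz [9] applied differences of integer order to the empirical distribution function. Borla and Protopopescu [4] extended this estimator to fractional orders and studied its bias, variance and consistency, taking the existence of the derivative as a hypothesis. Ostrovsky and Sirota [11] studied an unsmoothed estimator for $\alpha<1/2$.

In this paper we ask what the estimator of [4] does when nothing is assumed about the distribution. At which points does it converge, and can it stay bounded without converging? To answer, we prove a Marcinkiewicz–Zygmund theorem for every non-integer order, for bounded Borel functions that are continuous almost everywhere. Both conditions of Stein and Zygmund, including the Hölder condition that they assume, follow almost everywhere from boundedness of the quotients.

## 2 Difference estimators of the derivatives

Let $X_1,X_2,\dots$ be independent with distribution function $F$, and let $F_n$ be the empirical distribution function of the first $n$ of them. "Almost every $x$" always refers to Lebesgue measure. The mean of Maltz's estimator is governed by the following result, which we recall for comparison.

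**Theorem 1.** *Let $F$ be measurable and let $k\ge1$ be an integer. At almost every $x$ where $\sum_{l=0}^k(-1)^l\binom kl F(x+(k/2-l)\delta)=O(\delta^k)$, the function $F$ has a Taylor expansion with remainder $o(|t|^k)$.*

*Proof.* See [10]. ∎

From now on $\alpha>0$ is not an integer, $m=\lfloor\alpha\rfloor$, and $\mathcal P$ is the space of polynomials of degree at most $m$. Put $w_l=(-1)^l\binom\alpha l$ and $\kappa(t)=t^{-1-\alpha}/\Gamma(-\alpha)$. No $w_l$ vanishes. Stirling's formula and differentiation of $(1-z)^\alpha$ give
$$w_l=\kappa(l)\bigl(1+O(1/l)\bigr),\qquad \sum_{l\ge0}w_l\,l^j=0\quad(0\le j\le m).\tag{1}$$

**Definition 1.** For a fixed shift $p\in\mathbb R$ and $\delta>0$, let
$$D_\delta F(x)=\delta^{-\alpha}\sum_{l\ge0}w_lF(x+(p-l)\delta).$$
The estimator of [4] is $\widehat F_n^{(\alpha)}(x,\delta)=D_\delta F_n(x)$ with $p=\alpha/2$.

The classical quotient has $p=0$. By (1), $D_\delta$ annihilates $\mathcal P$.

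**Definition 2.** A point $x$ is *regular* for a bounded Borel function $F$ if, for some $P_x\in\mathcal P$ and $K<\infty$, the remainder $R_x(t)=(F-P_x)(x+t)$ satisfies
$$|R_x(t)|\le K|t|^\alpha\quad(t\in\mathbb R),\tag{2}$$
$$\int_{\mathbb R}R_x(t)^2\,|t|^{-1-2\alpha}\,dt<\infty.\tag{3}$$

Since $m<\alpha$, only small $t$ matter, so regularity is a local property.

We also need a weaker notion, due to Calderón and Zygmund [6]. Let $[G]_\rho^2=\frac1{2\rho}\int_{-\rho}^\rho G^2$. We write $F\in T(x)$, with constant $K$, if some $P_x\in\mathcal P$ gives $[R_x]_\rho\le K\rho^\alpha$ for all $\rho>0$. Each of (2) and (3) implies this, and $P_x$ is then unique. In that case we put
$$H_x(r)=\int_r^\infty R_x(-t)\kappa(t)\,dt,\qquad F^{(\alpha)}(x)=\lim_{r\to0}H_x(r),\tag{4}$$
whenever the limit exists and is finite. This is Hadamard's finite part formula for the fractional derivative.

The sets where (2) or $T(x)$ holds with a given constant are closed, because bounded subsets of $\mathcal P$ are relatively compact. Sets defined by a bound on $D_\delta F(x)$ for all $\delta$ are coanalytic. All the sets used below are therefore Lebesgue measurable.

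We shall use two classical facts.

**Theorem 2.** *(a) Let $u$ be harmonic in the upper half-plane and let $V(x)=\{x+s+ir:|s|<r<1\}$. For almost every $x$ the following are equivalent: $u$ is bounded in $V(x)$; $u$ has a finite nontangential limit at $x$; $\iint_{V(x)}|\nabla u|^2<\infty$.*

*(b) Let $E$ be closed and $d=\operatorname{dist}(\cdot,E)$. For almost every $x\in E$, $d(x+t)=o(|t|)$ and $\int_{-1}^1d(x+t)^\alpha|t|^{-1-\alpha}dt<\infty$.*

*Proof.* See [14, Ch. VII] for (a) and [17, Ch. IV, §2] for (b). ∎

Sections 3 and 4 study $D_\delta F(x)$, which is the mean of the estimator. Section 5 bounds the variance, Section 6 gives the convergence theorem, and Section 7 examines the choice of $\delta_n$. Constants $C$ may depend on $\alpha$, $p$ and the objects fixed in a given argument.

## 3 Asymptotic bias at the regular points

Following Stein and Zygmund, we bring in a harmonic function. For $\operatorname{Im}z>0$, with the principal branch, let
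$$\Phi(z)=\int F(y)(z-y)^{-1-\alpha}dy,\qquad u=\frac{\operatorname{Im}(e^{i\pi\alpha}\Phi)}{\Gamma(-\alpha)\sin\pi\alpha}.$$
Then $|\nabla u|$ is a constant multiple of $|\Phi'|$. For $F\in T(x)$ put
$$\omega_x(r)=r\int|R_x(t)|(r+|t|)^{-2-\alpha}dt.$$

**Lemma 1.** *Let $F\in T(x)$ with constant $K$, and suppose $R_x(0)=0$. For $|s|\le r$,*
$$|u(x+s+ir)-H_x(r)|+r|\Phi'(x+s+ir)|+\Bigl|\frac1r\int_r^{2r}D_\delta F(x)\,d\delta-H_x(r)\Bigr|\le C\omega_x(r)\le C'K,$$
*where $C$ and $C'$ depend only on $\alpha$ and $p$. If (3) holds, then $\omega_x(r)\to0$ as $r\to0$ and $\int_0^\infty\omega_x(r)^2\,dr/r<\infty$.*

*Proof.* By Cauchy's theorem in the lower half-plane, the integral defining $\Phi$ annihilates $\mathcal P$. Hence $\Phi(x+\zeta)=\int R_x(-t)(t+\zeta)^{-1-\alpha}dt$. For $\zeta=s+ir$ we have $|t+\zeta|\ge c(r+|t|)$, which bounds the second term.

The corresponding kernel for $u$ has boundary values $\kappa(t)$ for $t>0$ and $0$ for $t<0$. It differs from $\kappa(t)1_{t>r}$ by at most $Cr(r+|t|)^{-2-\alpha}$. This is immediate for $|t|\le2r$ and follows from the mean value theorem otherwise. The first term is thus bounded.

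For the third term, scale to $r=1$. A change of variable in each summand gives $\int_1^2D_\delta F(x)\,d\delta=\int R_x(-t)W(t)\,dt$, where
$$W(t)=|t|^{-\alpha}\sum_{l\ne p}w_l|l-p|^{\alpha-1}1\{1\le t/(l-p)\le2\}.$$
This function is bounded and vanishes for $t<-2|p|$. By (1) it equals $\kappa(t)+O(t^{-2-\alpha})$ as $t\to\infty$, which gives the bound.

Summing over dyadic ranges of $|t|$ gives $\omega_x\le CK$. Finally, by the Cauchy–Schwarz inequality,
$$\omega_x(r)^2\le2\int\frac{R_x(t)^2}{|t|^{1+2\alpha}}\,\frac{r|t|}{(r+|t|)^2}\,dt.$$
Dominated convergence and Fubini's theorem give the last two claims. ∎

**Theorem 3.** *Let $F$ be bounded, Borel and continuous almost everywhere, and let $p\in\mathbb R$. At almost every regular point, $F^{(\alpha)}(x)$ exists and $D_\delta F(x)\to F^{(\alpha)}(x)$ as $\delta\to0$.*

*Proof.* By Lemma 1, the area integral of $u$ is finite at every regular point. Theorem 2(a) and Lemma 1 then show that the limit (4) exists at almost every regular point.

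Let $E$ be the closed set where (2) holds with a given $K$, and let $d=\operatorname{dist}(\cdot,E)$. Fix a regular $x\in E$ at which (4) exists and the conclusions of Theorem 2(b) hold. With $\beta=\min(1,\alpha)$, we claim that
$$|R_x(t')-R_x(t)|\le C\bigl(d(x+t)^\alpha+(h/|t|)^\beta|t|^\alpha\bigr)\qquad\text{if }|t'-t|\le h\le|t|.\tag{5}$$
Let $x'\in E$ be nearest to $x+t$. At both $x+t$ and $x+t'$ we have $|F-P_{x'}|\le K(d(x+t)+h)^\alpha$. The polynomial $P_{x'}-P_x$ is $O(|t|^\alpha)$ on $[x-2|t|,x+2|t|]$, so its derivative is $O(|t|^{\alpha-1})$ there. This proves (5).

By (3), $[R_x]_\rho=o(\rho^\alpha)$. Averaging (5) over $t'$, with $h=\varepsilon|t|$, gives $\limsup_{t\to0}|R_x(t)|/|t|^\alpha\le C\varepsilon^\beta$. Hence $R_x(t)=o(|t|^\alpha)$.

Now write $t_l=(l-p)\delta$, so that $D_\delta F(x)=\delta^{-\alpha}\sum_l w_lR_x(-t_l)$. Fix an integer $L>2|p|+2$ and a number $\eta\in(0,1)$. The terms with $l<L$ tend to zero. The sum of the others differs from $H_x(t_L)$ by
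$$\int_{t_L}^\infty\bigl(\delta^{-1-\alpha}w_lR_x(-t_l)-\kappa(t)R_x(-t)\bigr)dt,$$
where $l$ is determined by $t_l\le t<t_{l+1}$. Here $\delta^{-1-\alpha}w_l=\kappa(t)(1+O(\delta/t))$.

The part $t>\eta$ tends to zero by dominated convergence, since $F$ is continuous almost everywhere. By (2) and (5), the part $t\le\eta$ is at most
$$C\int_0^\eta d(x-t)^\alpha t^{-1-\alpha}dt+CL^{-\beta}.$$
Let $\delta\to0$, and then $\eta\to0$ and $L\to\infty$. ∎

## 4 Asymptotic bias at the other points

We turn to the converse. An estimator uses only one sequence of smoothing parameters, so we also need a version along a sequence.

**Theorem 4.** *(a) Let $F$ be bounded and Borel, and let $p\in\mathbb R$. Almost every $x$ at which $D_\delta F(x)=O(1)$ as $\delta\to0$ is regular.*

*(b) Let $F$ be a distribution function, $\alpha>1$ and $p=\alpha/2$. Suppose that*
$$\delta_n\downarrow0,\qquad\delta_n-\delta_{n+1}=O(\delta_n^{2\alpha-1}).\tag{6}$$
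*Then almost every $x$ at which the sequence $D_{\delta_n}F(x)$ is bounded is regular.*

The difficulty comes from the remote knots. If the remainder has size $|t|^\alpha$, the $l$-th knot contributes about $1/l$, so the series cannot be truncated by taking absolute values. There is cancellation, however, when $x$ and $\delta$ vary together. The computation that shows this is the one used for randomly shifted and dilated lattices in numerical integration [8, 16].

**Lemma 2.** *Let $G$ be Borel, with $G(t)/(1+|t|)^m$ bounded and $[G]_\rho\le\rho^\alpha$ for $\rho\ge1$. Put $G^L=G1_{(-\infty,-L)}$ and $c_L(G)=\int_L^\infty G(-t)\kappa(t)\,dt$. For $M\ge1$ and $L\ge2M+4|p|$, we have $|c_L(G)-c_1(G)|\le C\log L$ and*
$$\int_1^2\!\int_{-M}^M|D_\delta G^L(x)-c_L(G)|^2\,dx\,d\delta\le CM^2/L,\tag{7}$$
$$\int_1^2\!\int_{-M}^M|D_\delta G(x)-c_1(G)|^2\,dx\,d\delta\le CM^{2\alpha+1}.\tag{8}$$
*The constants depend only on $\alpha$ and $p$.*

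*Proof.* Let $h(t)=G(-t)\kappa(t)1_{t>L}$, an integrable function. Dyadic summation gives $\|h\|_2^2\le C/L$ and the bound on $c_L-c_1$.

Put $t_l=(l-p)\delta-x$. If $t_l>L$, then $|t_l-l\delta|\le t_l/2$, and (1) gives $\delta^{-\alpha}w_l=\delta\kappa(t_l)(1+O(M/t_l))$. Thus
$$D_\delta G^L(x)=\delta\sum_{l\in\mathbb Z}h(t_l)+O\Bigl(M\sum_{t_l>L}|h(t_l)|/t_l\Bigr).$$
The square of the error term is at most $CM^2L^{-1}\sum_l h(t_l)^2$. Its integral is therefore at most $CM^3/L^2\le CM^2/L$.

The main term has period $\delta$ in $x$ and mean $c_L(G)$. By Parseval's identity, its mean square deviation over a period is $\sum_{k\ne0}|\hat h(2\pi k/\delta)|^2$. Moreover,
$$\int_1^2\sum_{k\ne0}|\hat h(2\pi k/\delta)|^2d\delta\le C\sum_{k\ge1}\frac1k\int_{\pi k\le|\xi|\le2\pi k}|\hat h(\xi)|^2d\xi\le C\|h\|_2^2.$$
Since $O(M)$ periods cover $[-M,M]$, (7) follows.

For (8), take $L=2M+4|p|$. The knots not counted in $D_\delta G^L$ lie in $[-L,L]$. They contribute at most $C\|G1_{[-L,L]}\|_2\le CM^{\alpha+1/2}$ in $L^2(dx)$. Combine this with (7) and the bound on $c_L-c_1$. ∎

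In the next two lemmas, $F$ is bounded and Borel, and $E$ is a compact set such that
$$\sup_{x\in E}\ \sup_{r>0}\ \frac1r\int_r^{2r}|D_\delta F(x)|^2d\delta<\infty.\tag{9}$$
The first is proved by rescaling, in the manner of Simon [13]. Its last step uses a device from [10]: hold one knot fixed while the base point moves through $E$.

**Lemma 3.** *$F\in T(x)$ at every density point $x$ of $E$.*

*Proof.* Take $x=0$. Let $Q_r$ be the projection of $F$ on $\mathcal P$ in $L^2(-r,r)$, and put
$$a(r)=r^{-\alpha}[F-Q_r]_r\le\|F\|_\infty r^{-\alpha},\qquad A(r)=\sup_{\rho\ge r}a(\rho).$$
For $\rho\ge r$ we have $[Q_{2\rho}-Q_\rho]_\rho\le CA(r)\rho^\alpha$. Also $[Q]_{\lambda\rho}\le C\lambda^m[Q]_\rho$ for $Q\in\mathcal P$ and $\lambda\ge1$. Since $m<\alpha$, telescoping gives
$$[F-Q_r]_\rho\le CA(r)\rho^\alpha\qquad(\rho\ge r).$$
If $A$ is bounded, then $Q_r$ stays bounded as $r\to0$, and any limit point shows that $F\in T(0)$.

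Suppose that $A$ is unbounded. Choose $r_k\to0$ with $a(r_k)\to\infty$ and $a(r_k)\ge A(r_k)/2$, and put
$$G_k(t)=\frac{(F-Q_{r_k})(r_kt)}{a(r_k)r_k^\alpha},\qquad U_k(x,\delta)=D_\delta G_k(x)=\frac{D_{r_k\delta}F(r_kx)}{a(r_k)},\qquad E_k=E/r_k.$$
Then $[G_k]_1=1$, $G_k$ is orthogonal to $\mathcal P$ in $L^2(-1,1)$, and $[G_k]_\rho\le C\rho^\alpha$ for $\rho\ge1$. For each $M$,
$$|[-M,M]\setminus E_k|\to0,\qquad\int_1^2\!\int_{E_k\cap[-M,M]}U_k^2\to0.\tag{10}$$
Passing to a subsequence, we may assume that $G_k\to G$ weakly in $L^2_{\rm loc}$ and as tempered distributions.

*The weak limit is zero.* By (10) and (8) with $M=1$, the numbers $c_1(G_k)$ are bounded. Hence $\int_1^2\int_{-M}^MU_k^2\le CM^{2\alpha+1}$ for all $k$ and $M\ge1$. With (10) and the Cauchy–Schwarz inequality, this gives
$$\int_1^2\!\int_{\mathbb R}|U_k(x,\delta)|(1+|x|)^{-\alpha-2}\,dx\,d\delta\to0.$$
Along a further subsequence, $U_k(\cdot,\delta)\to0$ as a tempered distribution for almost every $\delta\in[1,2]$.

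Fix such a $\delta$. The transpose of $D_\delta$ has symbol $\delta^{-\alpha}e^{-ip\delta\xi}(1-e^{i\delta\xi})^\alpha$, which is smooth and nonzero off $(2\pi/\delta)\mathbb Z$. If $\hat\varphi$ is smooth with compact support off this lattice, then $\varphi$ is the image of a Schwartz function $\psi$ under the transpose. Fubini's theorem applies because $G_k$ grows at most like $|t|^m$, and it gives
$$\int G_k\varphi=\int U_k(\cdot,\delta)\psi\to0.$$
So $\hat G$ is supported in $(2\pi/\delta)\mathbb Z$. Two incommensurable values of $\delta$ show that it is supported at the origin. Thus $G$ is a polynomial. It lies in $\mathcal P$ by the growth bound and vanishes by orthogonality.

*A contradiction.* Choose $j\in\{0,1\}$ with $q=p-j\ne0$. Let $M=1+2|q|$, fix a large $L$, and put $e_k(x,\delta)=D_\delta G_k^L(x)-c_L(G_k)$. For $|y|\le1$, the $j$-th knot based at $y-q\delta$ is $y$. Therefore
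$$w_jG_k(y)=\delta^\alpha(U_k-e_k)(y-q\delta,\delta)-\delta^\alpha c_L(G_k)-\sum_{l\ne j}w_l(G_k-G_k^L)(y+(j-l)\delta),$$
and only indices $l\le L+2$ contribute to the sum.

Average this identity over $\{\delta\in[1,2]:y-q\delta\in E_k\}$. The measure of this set tends to $1$ uniformly in $y$. The averaged terms behave as follows in $L^2(-1,1)$.

- The term in $U_k$ tends to zero, by (10).
- The term in $e_k$ has norm at most $CL^{-1/2}$, by (7), with $C$ independent of $k$ and $L$.
- The term in $c_L(G_k)$ is within $o(1)$ of a constant depending on $k$, since $c_L(G_k)$ is bounded in $k$.
- Each term of the sum tends to zero pointwise and boundedly, since $G_k\to0$ weakly and the indicators of the averaging sets converge strongly in $L^2$.

As $G_k$ is orthogonal to constants, we obtain $1=[G_k]_1\le CL^{-1/2}+o(1)$. This is false for large $L$. ∎

Next we split $F$ into a regular part and a part that is small near $E$. Splittings of this kind go back to [6, 10]. We build ours with Calderón's reproducing formula.

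**Lemma 4.** *For every $\varepsilon>0$ there are a compact $E'\subset E$ with $|E\setminus E'|<\varepsilon$ and a bounded continuous function $g$, Lipschitz if $\alpha>1$, with the following properties. Almost every point is regular for $g$. For almost every $x\in E'$, the function $b=F-g$ satisfies*
$$b(x)=0,\qquad I(x):=\int|b(y)|\,|y-x|^{-1-\alpha}dy<\infty.\tag{11}$$

*Proof.* For almost every $x\in E$ we have $F\in T(x)$ by Lemma 3, and $R_x(0)=0$ by Lebesgue's differentiation theorem. At such a point, (9) and Lemma 1 show that $u$ is bounded in $V(x)$. By Theorem 2(a), the area integral is finite almost everywhere on $E$.

Discarding a set of small measure, choose a compact $E_1\subset E$ on which $R_x(0)=0$ and both the area integral and the constant in $T(x)$ are bounded. Discarding another, choose a compact $E'\subset E_1$ and $c>0$ such that
$$|E_1\cap(x-r,x+r)|\ge cr\qquad(x\in E',\ 0<r<1).$$
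After removing a relatively open null set, we may assume that the density points of $E'$ are dense in $E'$.

Let $d=\operatorname{dist}(\cdot,E')$ and $\Omega=\{(s,r):2d(s)<r<1\}$. Lemma 1 gives $r|\Phi'(s+ir)|\le C$ on $\Omega$. Integrating the area integral over $E_1$ gives $\iint_\Omega r|\Phi'|^2<\infty$.

Write $f_r(y)=r^{-1}f(y/r)$ for dilations, and let $\hat\psi(\xi)=|\xi|^{1+\alpha}e^{-|\xi|}$. Then $\psi$ is the real part of a multiple of $(y+i)^{-2-\alpha}$. So $v(s,r)=F*\psi_r(s)$ satisfies $|v|\le Cr^{1+\alpha}|\Phi'(s+ir)|$, and hence
$$|v|\le Cr^\alpha\ \text{ on }\Omega,\qquad\iint_\Omega v^2r^{-1-2\alpha}\,ds\,dr<\infty.\tag{12}$$

Choose a real even $\theta\in C_c^\infty(-\frac14,\frac14)$ with $\int_0^\infty\hat\theta\hat\psi\,d\xi/\xi=1$, and let $\chi(y)=y^{-1}\int_0^y\theta*\psi$. Since $\theta*\psi$ is even and has integral zero, $\chi$ and all its derivatives are $O((1+|y|)^{-2-\alpha})$. Moreover $\int\chi=1$ and $\int_\eta^1\theta_r*\psi_r\,dr/r=\chi_\eta-\chi$. Define
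$$k^r=\theta_r*(1_\Omega v)(\cdot,r),\qquad g_0=\int_0^1k^r\,\frac{dr}r,\qquad g=F*\chi+g_0.$$
At a point $y\in E'$ the factor $1_\Omega$ has no effect. Hence $g(y)=\lim_{\eta\to0}F*\chi_\eta(y)=F(y)$ for almost every $y\in E'$.

By (12), the $j$-th derivative of $k^r$ is bounded by $C_jr^{\alpha-j}$. So $g$ has bounded continuous derivatives up to order $m$. The Taylor remainder of $k^r$ is at most
$$C\min\bigl(|t|^mr^{\alpha-m},\ |t|^{m+1}r^{\alpha-m-1}\bigr).$$
Integrating in $r$ shows that $g$ satisfies (2) everywhere, with one constant.

Since $m<\alpha<m+1$, Plancherel's theorem and the Cauchy–Schwarz inequality in $r$ give, for the remainders $R^0_x$ of $g_0$,
$$\iint\frac{R^0_x(t)^2}{|t|^{1+2\alpha}}\,dt\,dx=C\int|\xi|^{2\alpha}|\hat g_0|^2\,d\xi\le C\int_0^\infty\xi^{2\alpha-1}|\hat\theta|^2d\xi\ \iint_\Omega\frac{v^2}{r^{1+2\alpha}}<\infty.$$
As $F*\chi$ is smooth, almost every point is regular for $g$.

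It remains to bound $I$. We have $b\in T(x)$ uniformly on $E'$, and $b=0$ almost everywhere on $E'$. At a density point $x$ of $E'$, the Taylor polynomial of $b$ is therefore $O(\rho^\alpha)$ in quadratic mean on $E'\cap(x-\rho,x+\rho)$. Since $m<\alpha$, it vanishes. Thus
$$\int_{x-\rho}^{x+\rho}|b|\le C\rho^{1+\alpha}$$
at these points, and by continuity at every $x\in E'$.

Apply this at the endpoints of each interval $J$ complementary to $E'$, and sum over dyadic $\rho$. We get $\int_{J\cap\{d<1\}}|b|\,d^{-\alpha}\le C\min(|J|,1)$. Since $b$ is bounded and $E'$ is compact,
$$\int_{E'}I(x)\,dx\le C+C\int_{\{0<d<1\}}|b|\,d^{-\alpha}<\infty.\qquad∎$$

*Proof of Theorem 4(a).* Up to a null set, the set in question is a countable union of compact sets on which $|D_\delta F|$ is bounded uniformly in $\delta>0$. Apply Lemma 4 to one of them. It suffices to show that almost every point of $E'$ is regular for $b$.

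By Theorem 3 applied to $g$, almost every point of $E'$ belongs to one of the sets
$$Z_K=\{x\in E':|D_\delta b(x)|\le K\text{ for all }\delta>0\},\qquad K\in\mathbb N.$$
Let $x$ be a density point of $Z_K$ that satisfies (11). Take $j$ and $q$ as in Lemma 3. If $r=|y-x|$ is small, the set $J=\{\delta\in[r,2r]:y-q\delta\in Z_K\}$ has measure at least $r/2$. For $\delta\in J$,
$$|w_j|\,|b(y)|\le K\delta^\alpha+\sum_{l\ne j}|w_l|\,|b(y+(j-l)\delta)|.$$
The average of the right side over $J$ is at most
$$Cr^\alpha+\frac Cr\sum_{i\ge1}i^{-2-\alpha}\int_{|z-x|\le3ir}|b(z)|\,dz\le Cr^\alpha(1+I(x)).\tag{13}$$
So $b$ satisfies (2) at $x$, with the zero polynomial. Then $b(y)^2|y-x|^{-1-2\alpha}\le C|b(y)||y-x|^{-1-\alpha}$, and (3) follows from (11). ∎

*Proof of Theorem 4(b).* Let $r$ be small and $\delta\in[r,2r]$. By (6), the neighbouring terms $\delta^-\le\delta\le\delta^+$ of the sequence satisfy $\delta^+-\delta^-\le h:=Cr^{2\alpha-1}\le r$. We first bound the effect of this rounding.

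Let $N$ be nondecreasing, with $|N(x+t)-N(x)|\le C|t|$ for all $t$. Let $|y-x|\le r$ and $|a_l|\asymp1+l$, and put
$$o_l(\delta)=N(y+a_l\delta+|p-l|h)-N(y+a_l\delta-|p-l|h).$$
All the arguments lie within $C(1+l)r$ of $x$. Hence $o_l\le C(1+l)r$ and, by Fubini's theorem, $\int_r^{2r}o_l\,d\delta\le C(1+l)rh$. Since $\alpha>1$,
$$\sum_l|w_l|\Bigl(\frac1r\int_r^{2r}o_l^2\,d\delta\Bigr)^{1/2}\le C\sqrt{rh}\sum_l(1+l)|w_l|\le Cr^\alpha.\tag{14}$$

The derivative $F'(x)$ exists and is finite almost everywhere. At such a point, apply (14) with $N=F$, $y=x$ and $a_l=p-l$, which is allowed because $p$ is not an integer. It shows that $\delta^\alpha D_\delta F(x)-(\delta^+)^\alpha D_{\delta^+}F(x)$ is $O(r^\alpha)$ in quadratic mean over $[r,2r]$. So, up to a null set, the set where $D_{\delta_n}F$ is bounded is a countable union of compact sets satisfying (9).

Now follow the proof of (a), with $j=0$ and $q=p$. Define $Z_K$ using only the values $\delta_n$, and take $x$ with $F'(x)$ finite. Let $c_g$ be the Lipschitz constant of $g$. Then $b(z)+c_gz$ is nondecreasing, and the increments of $N(z)=F(z)+c_gz$ dominate those of $b$ in absolute value. For $\delta\in J$, the quotient with step $\delta^+$ based at $y-p\delta$ gives
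$$b(y)\le b\bigl(y+p(\delta^+-\delta)\bigr)+Ch\le Cr^\alpha+\sum_{l\ge1}|w_l|\bigl(|b(y-l\delta)|+o_l(\delta)\bigr),$$
with $a_l=-l$. Averaging over $J$ and using (13) and (14) gives $b(y)\le Cr^\alpha$. The step $\delta^-$ gives the lower bound in the same way. We conclude as in (a). ∎

Theorems 3 and 4(a) together give the fractional form of Theorem 1.

**Corollary 1.** *Let $F$ be bounded, Borel and continuous almost everywhere, and fix $p\in\mathbb R$. For almost every $x$ the following are equivalent:*

1. *$D_\delta F(x)$ is bounded as $\delta\to0$;*
2. *$D_\delta F(x)$ has a finite limit;*
3. *$x$ is regular.*

*At almost every such point the limit is given by (4).*

Up to null sets, the existence of the Grünwald–Letnikov derivative is thus a local property, and it does not depend on the shift. Since Definition 2 is invariant under reflection, the left and right derivatives also exist at almost the same points.

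## 5 Asymptotic variance

From here on, $F$ is a distribution function and $p=\alpha/2$. The constant in the variance is computed in [4]. We need only its order and an almost sure version, both of which are elementary.

**Theorem 5.** *Let $\alpha>1$ and $\delta_n\to0$, and suppose that $F'(x)$ exists and is finite. Then $\operatorname{Var}\widehat F_n^{(\alpha)}(x,\delta_n)=O(n^{-1}\delta_n^{1-2\alpha})$. If $n\delta_n^{2\alpha-1}/\log n\to\infty$, then $\widehat F_n^{(\alpha)}(x,\delta_n)-D_{\delta_n}F(x)\to0$ almost surely.*

*Proof.* The estimator is the average of the variables
$$Y_i(\delta)=\delta^{-\alpha}\sum_{0\le l\le p+(x-X_i)/\delta}w_l.$$
By (1), $\sum_{l\le k}w_l\sim k^{-\alpha}/\Gamma(1-\alpha)$. Hence, for every non-integer $\alpha>0$,
$$|Y_i(\delta)|\le C(\delta+|x-X_i|)^{-\alpha}.\tag{15}$$
Since $\Pr(|X_1-x|\le t)\le Ct$, we get $EY_1(\delta)^2\le C\delta^{1-2\alpha}$, which bounds the variance. For $\delta\le1$ we also have $|Y_1(\delta)|\le C\delta^{1-2\alpha}$. Bernstein's inequality then bounds the probability of a deviation larger than $\varepsilon$ by $2\exp(-c_\varepsilon n\delta_n^{2\alpha-1})$, and the Borel–Cantelli lemma applies. ∎

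## 6 Convergence

We can now answer the question of the introduction.

**Theorem 6.** *Let $F$ be any distribution function and let $\alpha>0$ be a non-integer.*

*(a) Let $\alpha<1$ and $\delta_n\to0$. Then almost every $x$ is regular, and for almost every $x$ we have $\widehat F_n^{(\alpha)}(x,\delta_n)\to F^{(\alpha)}(x)$ almost surely.*

*(b) Let $\alpha>1$, and suppose that (6) holds and $n\delta_n^{2\alpha-1}\to\infty$. For almost every $x$:*

- *if $x$ is regular, then $\widehat F_n^{(\alpha)}(x,\delta_n)\to F^{(\alpha)}(x)$ in mean square;*
- *if $x$ is not regular, then the sequence $\widehat F_n^{(\alpha)}(x,\delta_n)$ is not bounded in probability.*

*If moreover $n\delta_n^{2\alpha-1}/\log n\to\infty$, the estimator converges almost surely in the first case and is almost surely unbounded in the second.*

*Proof.* (a) By Tonelli's theorem, $E|x-X_1|^{-\alpha}<\infty$ for almost every $x$. At such a point, $Y_1(\delta)$ converges almost surely to
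$$Y_1(0):=(x-X_1)^{-\alpha}1_{X_1<x}/\Gamma(1-\alpha),$$
and (15) gives an integrable envelope. So $D_\delta F(x)\to EY_1(0)$. By Corollary 1, almost every such point is regular and has $EY_1(0)=F^{(\alpha)}(x)$. Apply the strong law of large numbers to $Y_i(0)$ and to $\sup_{\delta\le\eta}|Y_i(\delta)-Y_i(0)|$, and let $\eta\to0$.

(b) Theorem 5 applies at almost every $x$. The mean $D_{\delta_n}F(x)$ converges to $F^{(\alpha)}(x)$ at almost every regular point, by Theorem 3. It is unbounded at almost every other point, by Theorem 4(b). ∎

All the conditions in (b) hold for $\delta_n=cn^{-\gamma}$ with $0<\gamma<1/(2\alpha-1)$. This includes the choice $\gamma=1/(2\alpha+3)$ of [4]. Any two such choices give the same set of consistency, up to a null set.

**Remark.** Condition (3) cannot be dropped. The function $S(y)=\sum_{j\ge1}2^{-j\alpha}\cos(2^jy)$ satisfies (2) everywhere. Take $\hat\varphi\in C_c^\infty(\frac12,2)$ with $\hat\varphi(1)=1$. For $r=2^{-j}$, the remainders of $S$ satisfy
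$$\tfrac12r^\alpha=\Bigl|\int R_x\varphi_r\Bigr|\le Cr^\alpha\omega_x(r).$$
By Lemma 1, no point is regular for $S$. If $\alpha>1$, then $S$ is Lipschitz, so for small $\varepsilon$ some distribution function equals $(1+y)/3+\varepsilon S(y)$ on $(0,1)$. Under the assumptions of (b), its estimator diverges at almost every point of this interval.

## 7 The choice of $\delta_n$

The conditions in [4] involve only the order of magnitude of $\delta_n$. The following example shows that the order of magnitude does not determine the set of consistency, so the spacing condition in (6) cannot be omitted. It also shows that (2) cannot be dropped from Definition 2.

**Theorem 7.** *Let $\alpha>1$ be a non-integer and let $0<\gamma<1/(2\alpha-1)$. There is a distribution on $[0,1]$, with a continuous positive density, such that for almost every $x\in(0,1)$:*

1. *condition (3) holds, and the integral defining $F^{(\alpha)}(x)$ converges absolutely;*
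2. *with $\delta_n=n^{-\gamma}$, the estimator is almost surely unbounded;*
3. *with $n^{-\gamma}$ rounded down to a power of $2$, the estimator converges almost surely to $F^{(\alpha)}(x)$.*

*Proof.* Fix $\lambda$ with $(2\alpha+1)/3<\lambda<\alpha$. Then $\lambda>1$ and $2\lambda>1+\alpha$. Put $\ell_j=2^{-j\lambda}$ and $\rho_j=j^{-2}2^{-j}$. Choose $\phi\ge0$ in $C_c^\infty(-\frac14,\frac14)$ with $\phi(0)=1$, and let
$$\widetilde B_j(y)=\varepsilon j^{-2}\ell_j\sum_{i\in\mathbb Z}\phi\bigl((y-i2^{-j})/\ell_j\bigr).$$
Let $B_j$ be the part of this sum with $0<i<2^j$. Take $F=F_0+\sum_{j\ge1}B_j$, where $F_0$ is the uniform distribution function. For small $\varepsilon$ we have $\sum_j\|B_j'\|_\infty<1$, so the density is continuous and positive on $[0,1]$.

Let $A_j=\{x\in(0,1):\operatorname{dist}(x,2^{-j}\mathbb Z)\ge\rho_j\}$. By the Borel–Cantelli lemma, almost every $x\in(0,1)$ lies in $A_j$ for all $j\ge j_0(x)$. We take $j_0$ so large that also $\ell_j\le\rho_j$. For these $j$,
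$$\int\frac{B_j(y)\,dy}{|y-x|^{1+\alpha}}\le C\ell_j^2\rho_j^{-1-\alpha},\qquad\int\frac{B_j(y)^2\,dy}{|y-x|^{1+2\alpha}}\le C\ell_j^3\rho_j^{-1-2\alpha}.\tag{16}$$
Both bounds decay geometrically. With Minkowski's inequality this proves the first claim, $P_x$ being the Taylor polynomial of $F_0+\sum_{j<j_0}B_j$.

At the point $y\in2^{-j}\mathbb Z$ nearest to $x$, we have $|y-x|\le2^{-j}$ and, for large $j$,
$$R_x(y-x)\ge\varepsilon j^{-2}2^{-j\lambda}-C2^{-j(m+1)}.$$
Since $\lambda<\alpha$ and $P_x$ is unique, (2) fails. Theorem 6 gives the second claim.

For the third claim it suffices, by Theorem 5, to show that $D_{2^{-i}}F(x)\to F^{(\alpha)}(x)$. Theorem 3 gives the corresponding convergence almost everywhere for $F_0$ and for each $B_j$. By (16), the limits add up to $F^{(\alpha)}(x)$. So we only need a bound that is uniform in $i$ and summable in $j$.

For large $j$, the function $\widetilde B_j-B_j$ vanishes on a fixed neighbourhood of $x$. Hence $|D_\delta(\widetilde B_j-B_j)(x)|\le C_x\ell_j$ for $\delta\le1$, and we may work with the periodic functions $\widetilde B_j$.

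Let $\delta=2^{-i}$. If $\delta\ge2^{-j}$, then $D_\delta\widetilde B_j=0$ by periodicity and (1). Suppose $\delta<2^{-j}$. A knot at distance $t$ from $x$ has weight at most $C\delta t^{-1-\alpha}$, and each bump contains at most $1+\ell_j/\delta$ knots. Therefore
$$|D_\delta\widetilde B_j(x)|\le C(\delta+\ell_j)\,\ell_j\,\rho_j^{-1-\alpha}\qquad(x\in A_j).$$
The left side vanishes unless $x+p\delta$ is within $\ell_j$ of $\delta\mathbb Z$, which happens on a subset of $(0,1)$ of measure at most $2\ell_j/\delta$. There are at most $\lambda j$ powers of $2$ between $\ell_j$ and $2^{-j}$. Summing over these, and using the displayed bound directly for $\delta\le\ell_j$, we get
$$\int_{A_j}\sup_{i\ge0}|D_{2^{-i}}\widetilde B_j(x)|\,dx\le Cj\,\ell_j^2\rho_j^{-1-\alpha}.$$
This is summable in $j$, which gives the required bound for almost every $x$. ∎

## 8 Conclusion

For bounded Borel functions that are continuous almost everywhere, the Grünwald–Letnikov quotients obey the same alternative as those of integer order: at almost every point they converge or are unbounded. Under the assumptions of Theorem 6, the estimator inherits this alternative for every distribution, and the local conditions (2) and (3) decide almost everywhere which case occurs.

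The rate of convergence is not local in the same way. For a unit atom at the origin and $x>0$, Stirling's formula gives
$$D_\delta F(x)=\frac{x^{-\alpha}}{\Gamma(1-\alpha)}\Bigl(1+\frac{\alpha\delta}{x}\Bigl(\Bigl\{\frac x\delta+\frac\alpha2\Bigr\}-\frac12\Bigr)+O(\delta^2)\Bigr),$$
where the braces denote the fractional part. A distant atom thus produces an oscillating bias of order $\delta$, in place of the order $\delta^2$ obtained in [4] under global smoothness. We leave open the description of the points where a given rate is attained, and the weakest spacing condition that can replace (6).

## References

1. L. Abadias, M. De León-Contreras and J. L. Torrea, *Non-local fractional derivatives. Discrete and continuous*, arXiv:1605.07088.
2. J. M. Ash, Generalizations of the Riemann derivative, *Trans. Amer. Math. Soc.* 126 (1967), 181–199.
3. B. Baeumer, M. Kovács and H. Sankaranarayanan, *Higher order Grünwald approximations of fractional derivatives and fractional powers of operators*, arXiv:1210.2792.
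4. A. Borla and C. Protopopescu, *Nonparametric estimation of the fractional derivative of a distribution function*, working paper.
5. P. L. Butzer and U. Westphal, An access to fractional differentiation via fractional difference quotients, *Lecture Notes in Math.* 457 (1975), 116–145.
6. A. P. Calderón and A. Zygmund, Local properties of solutions of elliptic partial differential equations, *Studia Math.* 20 (1961), 171–225.
7. H. Fejzić, *The Marcinkiewicz–Zygmund property for Riemann differences with geometric nodes*, arXiv:2507.11463.
8. D. Krieg and E. Novak, A universal algorithm for multivariate integration, *Found. Comput. Math.* 17 (2017), 895–916.
9. C. Maltz, Estimation of the $k$th derivative of a distribution function, *Ann. Statist.* 2 (1974), 359–361.
10. J. Marcinkiewicz and A. Zygmund, On the differentiability of functions and summability of trigonometrical series, *Fund. Math.* 26 (1936), 1–43.
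11. E. Ostrovsky and L. Sirota, *Well posedness of the problem of estimation fractional derivative for a distribution function*, arXiv:1412.6829.
12. S. G. Samko, A. A. Kilbas and O. I. Marichev, *Fractional Integrals and Derivatives*, Gordon and Breach, 1993.
13. L. Simon, Schauder estimates by scaling, *Calc. Var. Partial Differential Equations* 5 (1997), 391–407.
14. E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
15. E. M. Stein and A. Zygmund, On the fractional differentiability of functions, *Proc. London Math. Soc.* (3) 14A (1965), 249–264.
16. M. Ullrich, A Monte Carlo method for integration of multivariate smooth functions, *SIAM J. Numer. Anal.* 55 (2017), 1188–1200.
17. A. Zygmund, *Trigonometric Series*, Vol. I, 2nd ed., Cambridge University Press, 1959.
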